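# NL-MEANS WITH A GAUSSIAN WINDOW: A WHOLE-IMAGE CONSISTENCY THEOREM, WITH A COUNTEREXAMPLE IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem of Buades, Coll, and Morel states that, on a stationary and mixing image, a finite-window version of NL-means converges to the conditional expectation of a pixel given its punctured window. We treat the Gaussian window of unbounded support by which the filter was defined, and obtain the conditional expectation given the whole image. The clean image is any stationary random field with values in $[0,1]$; no mixing, ergodicity, or smoothness is assumed. The white noise may depend on the signal. It has moments of all orders, and its additive part has a density of bounded variation. Under two explicit conditions on the filtering parameter $h\to0$, the clipped filter with the central pixel left out of the distance converges almost surely, in mean square over the pixels, to the conditional expectation given all other noisy pixels. For Gaussian noise of known variance, keeping the central pixel and multiplying the method noise by an explicit factor attains asymptotically the least mean square error of all denoisers. For a two-dimensional image with $n$ pixels and a window of standard deviation $a$, the first condition is $\limsup 2\pi a^2\log^2(1/h)/\log n<1$, and the constant is sharp. The second condition bounds the number of lattice points near a sphere. It is automatic in dimension one. In dimension two it can be met but cannot be dropped. In dimension three, under Gaussian noise, every choice of $h$ satisfying the first condition fails on a generic ergodic field.

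**Key words.** image restoration, nonlocal means, stationary random fields, nonparametric estimation, universal denoising

**AMS subject classifications.** 62H35, 62G08, 60G60

## 1. Introduction.

**1.1. Images, noise, and windows.** We model a grey-level image as a stationary random field $U$ on $\mathbb Z^d$ with values in $[0,1]$. The cases $d=1,2,3$ correspond to signals, photographs, and movies or volumes. One observes
$$V=U+N_1+g(U)N_2, \tag{1.1}$$
where $N_1$ and $N_2$ are white noises. The NL-means filter of Buades, Coll, and Morel [3] restores a pixel $i$ of a large cube $I$ by
$$NL(V)(i)=\frac{\sum_{j\in I}K_{ij}V(j)}{\sum_{j\in I}K_{ij}},\qquad K_{ij}=\exp\Big(-\frac1{h^2}\sum_t G_a(t)\,(V(i+t)-V(j+t))^2\Big), \tag{1.2}$$
where $G_a$ is a Gaussian with standard deviation $a$.

Theorems 5.5 and 5.6 of [3], which rest on a result of Roussas [17], justify the filter as follows. Restrict $t$ to a fixed finite window without its center. Assume summable mixing coefficients and Lipschitz conditions on the density of the noisy windows and on the regression function. Then the filter converges to the conditional expectation of $U(i)$ given that punctured window.

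This limit uses neither the pixels outside the window nor the value $V(i)$. In general it is therefore not the best estimate of $U(i)$. Moreover, the mixing assumption excludes periodic textures, on which the filter works especially well.

**1.2. The method noise as an estimate of the noise.** We let $t$ range over the whole lattice in (1.2) and keep $a$ fixed. As $h$ decreases, more and more pixels have a large weight $G_a(t)/h^2$, so the window grows by itself. All outputs are clipped to $[0,1]$.

Our main result, Theorem 2.2, holds for every stationary $U$. It requires two conditions on $h$, which involve neither the image nor the noise, and it has two cases.

- Suppose that the noises have moments of all orders and that $N_1$ has a density of bounded variation. If the term $t=0$ is omitted, the filter converges to $E[U(i)\mid V(j),\ j\ne i]$. The noise laws and $g$ need not be known.
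- Suppose that the noise is additive Gaussian with variance $\sigma^2$, and keep the term $t=0$. The difference $V-NL(V)$ is called the method noise in [3]. After rescaling, it yields the optimal estimate:
$$V(i)-\Big(1+\frac{2\sigma^2G_a(0)}{h^2}\Big)\big(V(i)-NL(V)(i)\big)$$
converges, once clipped, to $E[U(i)\mid V]$.

In both cases the mean square distance over the pixels tends to zero almost surely.

The dimension matters. Suitable parameters $h$ exist for $d=1$ and $d=2$. For $d=2$ there are also arbitrarily slowly decreasing sequences $h$ that fail, because some circles carry many lattice points. For $d=3$ all sufficiently slowly decreasing sequences fail. These failures are proved for Gaussian noise (Theorem 2.5).

**1.3. Which results to compare.** Later analyses of NL-means, such as those of Arias-Castro, Salmon, and Willett [1] and of Jin, Grama, and Liu [9], give rates for smooth or piecewise smooth images and for regular textures. They do not concern arbitrary stationary fields.

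The closest result on optimality is due to Sivaramakrishnan and Weissman [19], who extend the DUDE [21] to continuous grey levels. They estimate the density of noisy windows, invert a known noise channel, and reach the optimal risk for stationary signals. They also point out the loss caused in [3] by omitting the central pixel. Thus the existence of some optimal denoiser for a known noise is not new. What we add is that formula (1.2) itself provides one, that the estimates converge almost surely to the conditional expectation, and that the punctured filter needs no knowledge of the noise. The limit of the punctured filter is the optimal blind-spot predictor of Batson and Royer [2].

For time series, kernel estimates without mixing go back at least to Györfi [6]. Linton and Sancetta [12] treat autoregression of infinite order for ergodic series under regularity conditions. Hong and Linton [7] use a weighted norm on infinitely many lags, as we do, but assume mixing, a continuous regression function, and a compactly supported kernel. It is known from Preiss [13] and Tišer [20] that local averaging in infinite dimension can fail and that the decay of the weights is decisive.

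We borrow several ideas. The factor multiplying the method noise comes from combining the mean shift of Fukunaga and Hostetler [5] with Tweedie's formula [4]; see also Raphan and Simoncelli [15]. Levin and Nadler [11] compute the Bayes estimate as an average over clean patches. Our almost sure argument adapts the covering proof of Wiener's maximal ergodic inequality [10]. Our counterexample is an instance of the hub phenomenon of nearest neighbor search [14].

**1.4. What is left.** We obtain no rate, and our convergence is in mean square over the pixels. The convergence in [3] is uniform on compact sets of windows and does not require bounded grey levels, so that statement is not a formal consequence of ours. We do not decide the case of equality in our first condition on $h$. We show that the second condition cannot be dropped, but not that it is necessary for each individual sequence. The practical regime with fixed $h$ and a small search zone is not studied.

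**1.5. Plan of the paper.** Section 2 describes the filters and states the results. Section 3 compares NL-means with an ideal filter built on the clean image. Section 4 proves the consistency theorem, and section 5 proves the negative results. Section 6 discusses the role of the dimension. A concentration inequality is given in the appendix.

## 2. NL-means with a Gaussian window.

**2.1. Description.** In (1.1), the fields $U$, $N_1$, $N_2$ are independent and $g$ is a bounded Borel function. Each noise is i.i.d. and centered, with finite moments of all orders. The variable $N_1(0)$ has a density $f$ of bounded variation. We speak of *Gaussian noise* when $g=0$ and $N_1(0)$ is normal with variance $\sigma^2>0$.

Let $I_L=\{1,\dots,L\}^d$ and $n=L^d$. Fix $a>0$ and $c_a>0$, and let $G_a(t)=c_ae^{-|t|^2/(2a^2)}$. On a cube of side $L$ we use a deterministic parameter $h=h_L$, and we write
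$$\theta_t=\frac{G_a(t)}{h^2}=\exp\Big(\frac{\rho-|t|^2}{2a^2}\Big),\qquad \rho=2a^2\log\frac{c_a}{h^2}.$$
The patch at $i$ is $X_i=(V(i+t))_{t\in\mathbb Z^d}$. For $T\subset\mathbb Z^d$ set
$$K_T(x,y)=\exp\Big(-\sum_{t\in T}\theta_t(x_t-y_t)^2\Big),\qquad NL_T(V)(i)=\frac{\sum_{j\in I_L}K_T(X_i,X_j)V(j)}{\sum_{j\in I_L}K_T(X_i,X_j)}.$$
The series converge almost surely. We denote by $\operatorname{clip}$ the projection of $\mathbb R$ onto $[0,1]$.

DEFINITION 2.1. *We consider two cases.*

(P) *The punctured filter: the noise is as above, $W=\mathbb Z^d\setminus\{0\}$, and $\gamma=1$.*

(G) *The full filter: the noise is Gaussian, $W=\mathbb Z^d$, and $\gamma=1+2\sigma^2\theta_0$.*

*In both cases the restored image and its target are*
$$\hat U_L(i)=\operatorname{clip}\big(V(i)-\gamma\,[V(i)-NL_W(V)(i)]\big),\qquad r(i)=E[U(i)\mid V(i+t),\ t\in W].$$

In case (P), $\hat U_L$ is simply the clipped value of $NL_W(V)$.

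**2.2. A whole-image consistency theorem.** Define
$$\Lambda(h)=\frac12\sum_{t\in\mathbb Z^d}\log^+\theta_t,\qquad \Gamma(h)=\sum_{t\in\mathbb Z^d}\min(\theta_t,\theta_t^{-1})^{1/4}=\sum_{t\in\mathbb Z^d}e^{-\left||t|^2-\rho\right|/(8a^2)}.$$
Roughly speaking, $e^\Lambda$ is the number of patches that the kernel can tell apart, and $\Gamma$ counts the pixels near the sphere $|t|^2=\rho$. Our conditions are the following.

(B1) $h_L\to0$ and $\limsup_L\Lambda(h_L)/\log n<1$.

(B2) $\sup_L\Gamma(h_L)<\infty$.

THEOREM 2.2 (whole-image conditional expectation theorem). *Assume* (B1) *and* (B2). *In cases* (P) *and* (G), *for every stationary field $U$ with values in $[0,1]$,*
$$\frac1n\sum_{i\in I_L}\big(\hat U_L(i)-r(i)\big)^2\longrightarrow0\quad\text{almost surely.} \tag{2.1}$$
*Consequently,*
$$\frac1n\sum_{i\in I_L}E\big(\hat U_L(i)-U(i)\big)^2\longrightarrow E\big(U(0)-r(0)\big)^2. \tag{2.2}$$

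In case (G), no denoiser has a mean square error below the limit in (2.2), even if it knows the law of $U$ and observes $V$ on all of $\mathbb Z^d$. In case (P), the same is true of every denoiser whose output at $i$ does not use $V(i)$. The proof also applies when the window is cut off at $|t|_\infty\le\lceil\log n\rceil$, so only a thin margin around $I_L$ has to be observed.

**2.3. Choice of the filtering parameter.** Comparison with an integral gives $\Lambda\asymp\rho^{1+d/2}$ as $h\to0$. For $d=2$,
$$\Lambda(h)=\frac1{4a^2}\sum_t(\rho-|t|^2)^+\sim\frac{\pi\rho^2}{8a^2}\sim2\pi a^2\log^2(1/h).$$

PROPOSITION 2.3. *If $d=1$, then $\Gamma$ is bounded. If $d=2$, there is $C=C(a)$ such that, for all $P\ge1$ and $\eta>0$, the set of $\rho\in[0,P]$ with $\Gamma>C/\eta$ has measure at most $\eta P$. In both dimensions there are sequences satisfying* (B1) *and* (B2).

*Proof.* For $d=1$, each integer equals $|t|^2$ for at most two values of $t$, so $\Gamma$ is dominated by a geometric series. For $d=2$, the disk $|t|^2\le P$ contains $O(P)$ lattice points. Hence
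$$\int_0^P\Gamma\,d\rho\le16a^2\sum_te^{-(|t|^2-P)^+/(8a^2)}\le CP,$$
and Markov's inequality applies. For an explicit choice when $d=2$, let $\rho$ minimize $\Gamma$ on $[P/2,P]$, with $P=a\sqrt{\log n}$. ∎

The next two theorems show that neither condition can be omitted.

THEOREM 2.4. *If $\liminf_L\Lambda(h_L)/\log n>1$, then in cases* (P) *and* (G), *for every $U$,*
$$\frac1n\sum_{i\in I_L}E\big|\hat U_L(i)-\operatorname{clip}V(i)\big|\longrightarrow0.$$

The filter then removes no noise, and (2.1) fails even for $U\equiv1/2$. So the constant 1 in (B1) is sharp.

Let $\mathcal M$ be the set of stationary laws on $[0,1]^{\mathbb Z^d}$ with the weak topology. It is compact and metrizable.

THEOREM 2.5. *Let the noise be Gaussian, use either filter, and assume* (B1). *Suppose that*

(i) *$d=3$, or*

(ii) *$d=2$ and $\rho$ is an integer power of $65$ for infinitely many $L$.*

*Then $\mathcal M$ contains a dense $G_\delta$ set of ergodic laws for which $r(0)=U(0)$ almost surely and yet*
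$$\limsup_L\frac1n\sum_{i\in I_L}E\big(\hat U_L(i)-U(i)\big)^2\ge\frac14 .$$

These images can be recovered exactly from $V$. Along a subsequence, however, the filter does asymptotically no better than the constant image $1/2$.

## 3. The ideal filter.

In this section we assume (B1) but not (B2).

**3.1. Notation.** For fixed $A\ge1$, let $T_A=\{t\in W:\theta_t\ge1/A\}$ and $p=|T_A|\asymp\rho^{d/2}$. As $h\to0$,
$$p\to\infty,\qquad p\log p+\log\theta_0=o(\Lambda),\qquad\sum_{\theta_t<1}\theta_t=O(p). \tag{3.1}$$
Fix $\varepsilon\in(0,1/12)$ such that $\Lambda\le(1-12\varepsilon)\log n$ for large $L$. By (3.1), both $p^p$ and $\gamma$ are $n^{o(1)}$.

Let $R=\lceil\log n\rceil$ and $T_\infty=\{t\in W:|t|_\infty\le R\}$. For large $L$ and every $q$,
$$T_A\subset T_\infty,\qquad\sum_{|t|_\infty>R}\theta_t=O(n^{-q}). \tag{3.2}$$

For the proofs only, we introduce two more white noises, independent of each other and of $(U,N_1,N_2)$. The first, $Z$, is standard Gaussian. The second, $\omega$, is uniform on $[0,1]$. The *degraded patch* at $i$ is
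$$X_i'=\big(V(i+t)+b_tZ(i+t)\big)_t,\qquad b_t=(2\theta_t)^{-1/2}.$$

The letter $Q$ denotes a translate of $I_L$. We write $P_u$ and $E_u$ for probability and expectation given $U=u$. An event holds *with overwhelming probability* (w.o.p.) if, for every $q$, its complement has $P_u$-probability $O(n^{-q})$ uniformly in $u$ and in the position of $Q$. In sections 3 and 4, terms $o(1)$ are deterministic and uniform in the same sense. Constants $c,C$ may change from line to line.

A variable is *local at $j$* if, given $u$, it depends only on the four noises at sites within sup-distance $R$ of $j$. By Lemma A.1, if the variables $\zeta_j$ are local at $j$ and bounded by 1, then for every $\eta>0$,
$$\Big|\sum_{j\in Q}(\zeta_j-E_u\zeta_j)\Big|\le n^{1/2+\eta}\quad\text{w.o.p.} \tag{3.3}$$

**3.2. Definition and Bayesian meaning.** For $v\in[0,1]$, let $V_v=v+N_1(0)+g(v)N_2(0)$ and $k_t(y,v)=Ee^{-\theta_t(y-V_v)^2}$. Given $u$, $Q$, a finite set $T\subset W$, and a fixed patch $x$, put
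$$\alpha_j(x)=E_uK_T(x,X_j)=\prod_{t\in T}k_t(x_t,u(j+t)),$$
$$S_T(x)=\sum_{j\in Q}\alpha_j(x),\qquad m_T(x)=\frac1{S_T(x)}\sum_{j\in Q}\alpha_j(x)u(j)\in[0,1].$$
We call $m_T$ the *ideal filter*.

Under $P_u$, the restriction of $X_j'$ to $T$ has density $\alpha_j(x)\prod_{t\in T}(\theta_t/\pi)^{1/2}$. Since $\sum_j\alpha_j(x)(u(j)-m_T(x))=0$, every bounded Borel function $\varphi$ on $\mathbb R^T$ satisfies
$$\sum_{j\in Q}E_u\big[\varphi(X_j')\,(u(j)-m_T(X_j'))\big]=0. \tag{3.4}$$
Thus the ideal filter is a Bayes rule for degraded patches. NL-means applies it to patches that are not degraded. Condition (B2) will control this mismatch.

LEMMA 3.1 (truncation). *Let $T\subset T'\subset W$ be finite, and set*
$$\Delta(x)=2\sum_{t\in T'\setminus T}\theta_t\Big(x_t^2+\sup_vEV_v^2\Big).$$
*Then $S_{T'}(x)\ge e^{-\Delta(x)}S_T(x)$ and $|m_{T'}(x)-m_T(x)|\le\Delta(x)$. Moreover, $E_u\Delta(X_i)\le C\sum_{t\in T'\setminus T}\theta_t$.*

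*Proof.* By Jensen's inequality, $e^{-2\theta_t(y^2+EV_v^2)}\le k_t(y,v)\le1$. Passing from $T$ to $T'$ therefore multiplies each $\alpha_j$ by a factor in $[e^{-\Delta},1]$. Each normalized weight is multiplied by at least $e^{-\Delta}$, so the two probability vectors differ by at most $1-e^{-\Delta}\le\Delta$ in total variation. The last assertion follows from $\sup_vEV_v^2<\infty$. ∎

**3.3. Comparison with NL-means.** We treat two settings at once.

- In the *true setting*, $T=T_\infty$, $X_i^*=X_i$, and $\lambda=1$.
- In the *auxiliary setting*, $T=T_A$ with $A$ fixed, $X_i^*=X_i'$, and $\lambda=n^{-\varepsilon}$.

The number $\lambda$ is a sampling rate. We first show that most patches have many similar patches, whatever the image.

LEMMA 3.2. *In both settings,*
$$\frac1n\sum_{i\in Q}P_u\big(S_T(X_i^*)<n^{10\varepsilon}\big)=o(1).$$

*Proof.* First let $T=T_A$. Partition $\mathbb R^T$ into boxes with sides $\theta_t^{-1/2}$. Let $\mu$ be the average over $j\in Q$ of the $P_u$-laws of $X_j$ restricted to $T$. By Chebyshev's inequality, $\mu$ gives mass $O(1/p)$ to the complement of $[-p,p]^T$. The number of boxes meeting $[-p,p]^T$ is at most
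$$\prod_{t\in T}(2p\,\theta_t^{1/2}+2)\le(4p)^pe^\Lambda\le n^{1-12\varepsilon+o(1)}.$$
Hence the boxes of mass less than $n^{-1+11\varepsilon}$ have total mass $o(1)$.

Suppose that $X_i$ lies in one of the other boxes. For $y$ in that box,
$$\theta_t(X_{i,t}-y_t)^2\le1,\qquad\theta_t(X'_{i,t}-y_t)^2\le2+Z(i+t)^2.$$
Since $S_T(x)=n\int K_T(x,y)\,d\mu(y)$, we obtain
$$S_T(X_i)\ge n^{11\varepsilon}e^{-p},\qquad S_T(X_i')\ge n^{11\varepsilon}\exp\Big(-2p-\sum_{t\in T}Z(i+t)^2\Big).$$
The last sum is at most $p\log p=o(\log n)$ with probability at least $1-1/\log p$. This settles the auxiliary setting.

For the true setting, use the bound on $S_{T_1}(X_i)$ and apply Lemma 3.1 to $T_1\subset T_\infty$. By (3.1) and Markov's inequality, $\Delta(X_i)\le p\log p$ with probability $1-o(1)$. ∎

Let $\chi_j=\mathbf 1\{\omega(j)\le\lambda\}$ and $Y_j(x)=x_0+\gamma(V(j)-x_0)$. In case (P) we have $Y_j(x)=V(j)$. With the convention $0/0=0$, define
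$$\hat m_T(x)=\operatorname{clip}\frac{\sum_{j\in Q}\chi_jK_T(x,X_j)Y_j(x)}{\sum_{j\in Q}\chi_jK_T(x,X_j)}.$$

PROPOSITION 3.3. *In both settings, w.o.p.,*
$$\frac1n\sum_{i\in Q}\Big(1+\frac{\chi_i}\lambda\Big)\big|\hat m_T(X_i^*)-m_T(X_i^*)\big|\le o(1). \tag{3.5}$$
*Moreover, for $Q=I_L$, w.o.p.,*
$$\frac1n\sum_{i\in I_L}\big|\hat U_L(i)-m_{T_\infty}(X_i)\big|\le o(1). \tag{3.6}$$

*Proof.* For every fixed $x$ and every $q\ge2$,
$$E_u[K_T(x,X_j)Y_j(x)]=\alpha_j(x)u(j),\qquad E_u\big[K_T(x,X_j)\,|Y_j(x)-u(j)|^q\big]\le C_q\gamma^{q/2}\alpha_j(x). \tag{3.7}$$
In case (P) this holds because $V(j)$ has mean $u(j)$ and is independent of $K_T(x,X_j)$ under $P_u$. In case (G), reweight the law of $V(j)$ by $e^{-\theta_0(x_0-V(j))^2}$. The result is normal with mean $x_0+(u(j)-x_0)/\gamma$ and variance $\sigma^2/\gamma$. Under this law $Y_j(x)$ is normal with mean $u(j)$ and variance $\gamma\sigma^2$. The other factors of $K_T$ are independent of $V(j)$, and (3.7) follows.

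Fix $i$ and condition on the noises within distance $R$ of $i$. This fixes the relevant coordinates of $x=X_i^*$. Write $S=S_T(x)$ and suppose that $S\ge n^{10\varepsilon}$. Set
$$\zeta_j=\chi_jK_T(x,X_j),\qquad\zeta_j'=\zeta_j\,(Y_j(x)-m_T(x)).$$
If $|j-i|_\infty>2R$, these variables involve none of the noises on which we conditioned. By (3.7), their means are $\lambda\alpha_j(x)$ and $\lambda\alpha_j(x)(u(j)-m_T(x))$. Summed over all $j\in Q$, these two expressions give $\lambda S$ and $0$. Since $K_T\le1$, the $q$th absolute moments of $\zeta_j$ and $\zeta'_j$ are at most $C_q\gamma^{q/2}\lambda\alpha_j(x)$. So Lemma A.1 applies to the distant indices.

There are at most $(4R+1)^d$ other indices. The moment assumptions and $\gamma=n^{o(1)}$ show that $\max_{i,j\in Q}|Y_j(X_i^*)|\le n^{\varepsilon/2}$ w.o.p., so these indices contribute $O(n^\varepsilon)$. Altogether, w.o.p.,
$$\sum_{j\in Q}\zeta_j=\lambda S+O\big(n^\varepsilon\sqrt{\lambda S}\big),\qquad\sum_{j\in Q}\zeta_j'=O\big(n^\varepsilon\sqrt{\lambda S}\big).$$
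Here $\lambda S\ge n^{9\varepsilon}$, and clipping does not increase the distance to $m_T(x)$. A union bound gives, w.o.p. and for all $i\in Q$,
$$|\hat m_T(X_i^*)-m_T(X_i^*)|\le n^{-\varepsilon}+\mathbf 1\{S_T(X_i^*)<n^{10\varepsilon}\}.$$
The indicator is local at $i$ and independent of $\chi_i$. Lemma 3.2 and (3.3) now give (3.5), because $\lambda n\ge n^{11/12}$.

In the true setting, $\hat U_L(i)$ differs from $\hat m_{T_\infty}(X_i)$ only by the use of $K_W$ instead of $K_{T_\infty}$. By (3.2), Markov's inequality, and a union bound, the ratio of these kernels lies in $[e^{-1/n},1]$ for all pairs $i,j\in I_L$, w.o.p. As in Lemma 3.1, the normalized weights then differ by at most $1/n$ in total variation. The two outputs differ by at most $2n^{\varepsilon/2-1}$, which proves (3.6). ∎

## 4. Proof of the consistency theorem.

**4.1. A maximal inequality.** A *local rule* is a Lipschitz function $F$, with values in $[0,1]$, of finitely many coordinates $x_t$, $t\in W$. Put
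$$e(F)=E|r(0)-F(X_0)|.$$
By martingale convergence and the density of Lipschitz functions in $L^1$, we can make $e(F)$ arbitrarily small.

Fix $F$ and $A$, and work in the auxiliary setting. The discrepancy
$$D_Q=\frac1n\sum_{i\in Q}E_U\big(m_{T_A}(X_i')-F(X_i')\big)^2$$
is a function of the clean image.

PROPOSITION 4.1. *Assume* (B1). *For $0<\delta\le1$,*
$$P\Big(\limsup_LD_{I_L}>2\delta\Big)\le\frac{2\cdot3^d\,e(F)}{\delta}.$$

The idea is that the ideal filter improves on $F$ in cubes where $D_Q$ is large. Such cubes can be detected from a sparse set of noisy pixels. If they were frequent, we could improve on $r$, which is impossible.

*Proof. Step 1: estimating $D_Q$.* Define $\psi_Q(i)=\hat m_{T_A}(X_i')-F(X_i')$ and
$$\hat D_Q=\frac1{\lambda n}\sum_{i\in Q}\chi_i\psi_Q(i)^2,\qquad B_Q=\frac1n\sum_{i\in Q}\psi_Q(i)\big(U(i)-F(X_i)\big).$$
We claim that
$$|\hat D_Q-D_Q|+|B_Q-D_Q|\le o(1)\quad\text{w.o.p.} \tag{4.1}$$
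By (3.5) we may replace $\hat m_{T_A}$ by $m_{T_A}$ in both sums. The terms are then bounded and local, so by (3.3) we may replace the sums by their expectations given $U$. The first expectation is $D_Q$.

In the second, replacing $F(X_i)$ by $F(X_i')$ costs $o(1)$, since $F$ is Lipschitz and $b_t\to0$ for each $t$. For large $L$, the set $T_A$ contains the coordinates used by $F$. Then (3.4) with $\varphi=m_{T_A}-F$ shows that the resulting expectation is $D_Q$. This proves (4.1).

Call $Q$ *regular* if the left-hand side of (4.1) is at most $\delta/2$, and *marked* if $\hat D_Q>\delta$. A regular marked cube satisfies $B_Q\ge\delta/2$. The probability that a given pixel lies in an irregular cube of side at least $L_0$ is at most
$$\beta(L_0)=\sum_{L\ge L_0}L^d\,P(I_L\text{ is irregular}).$$
By (4.1), $\beta(L_0)\to0$ as $L_0\to\infty$.

*Step 2: the estimates use few pixels.* Write $R_L$ for the radius $R$ at side $L$. Let $\Omega$ be the set of pixels $i$ for which there are $L\ge L_0$ and $j$ with $|j-i|_\infty\le R_L$ and $\omega(j)\le L^{-d\varepsilon}$. This set depends only on $\omega$. Grouping the values of $L$ dyadically gives
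$$P(0\in\Omega)\le\sum_{k\ge\lfloor\log_2L_0\rfloor}(2R_{2^{k+1}}+1)^d\,2^{-kd\varepsilon},$$
which tends to zero as $L_0\to\infty$. If $L_0$ is large and $Q$ has side at least $L_0$, the function $\hat m_{T_A}$ and the number $\hat D_Q$ are determined by $\omega$, $Z$, and the values of $V$ on $\Omega$.

*Step 3: covering.* Fix $L_1\ge L_0$ and a large $L_2$. Let $P_1$ be the probability that $I_L$ is marked for some $L\in[L_0,L_1]$. List the marked cubes $z+I_L$, with $z\in I_{L_2}$ and $L_0\le L\le L_1$, by decreasing side, breaking ties in a fixed order. Keep each cube that is disjoint from those already kept. Let $H$ be the union of the kept cubes.

Every listed cube lies in the threefold dilate of a kept cube. Since $z+I_L$ contains $z+(1,\dots,1)$, stationarity gives
$$E|H|\ge3^{-d}L_2^dP_1.$$
Set $\psi(i)=\psi_Q(i)$ if $i$ lies in a kept cube $Q$, and $\psi(i)=0$ otherwise. Then $|\psi|\le1$, and $\psi$ vanishes outside $I_{L_1+L_2}$. Consider
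$$\Sigma=\sum_i\psi(i)\big(U(i)-F(X_i)\big)=\sum_{Q\text{ kept}}|Q|\,B_Q.$$
Since $B_Q\ge-1$ on irregular cubes,
$$E\Sigma\ge\frac\delta2\,3^{-d}L_2^dP_1-2(L_1+L_2)^d\beta(L_0). \tag{4.2}$$

The variable $\mathbf 1\{i\notin\Omega\}\psi(i)$ is a function of $\omega$, $Z$, and $(V(i+t))_{t\in W}$. In case (G) this is clear. In case (P), when $i\notin\Omega$, Step 2 shows that neither the selection of the cubes nor the functions $\hat m_{T_A}$ use $V(i)$. The coordinates of $X_i'$ in $W$ do not use it either.

As $(\omega,Z)$ is independent of $(U,V)$, the definition of $r$ gives
$$E\big[\mathbf 1\{i\notin\Omega\}\psi(i)(U(i)-r(i))\big]=0.$$
Therefore
$$E\Sigma\le(L_1+L_2)^d\big(e(F)+P(0\in\Omega)\big). \tag{4.3}$$
Compare (4.2) with (4.3), and let $L_2$, then $L_1$, then $L_0$ tend to infinity. We find that $I_L$ is marked infinitely often with probability at most $2\cdot3^de(F)/\delta$.

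By the Borel–Cantelli lemma, almost surely $I_L$ is regular for all large $L$. A regular cube with $D_Q>2\delta$ is marked, and the proposition follows. ∎

**4.2. From degraded patches to observed patches.**

LEMMA 4.2. *Assume* (B2). *For $A\ge1$ and $\eta>0$ there is $C(A,\eta)$ such that*
$$E_u\varphi(X_i)\le\eta+C(A,\eta)\,E_u\varphi(X_i')$$
*for all $L$, $u$, $i$, and all Borel functions $\varphi:\mathbb R^{T_A}\to[0,1]$.*

*Proof.* Let $f_v$ be the density of $V_v$, and let $\phi_b$ be the centered normal density with variance $b^2$. Under $P_u$, both patches have independent coordinates. Their densities are $f_v$ and $f_v*\phi_{b_t}$, respectively, with $v=u(i+t)$.

The density $f_v$ is a mixture of translates of $f$, which has bounded variation. Hence, uniformly in $v$,
$$\|f_v\|_\infty\le C,\qquad\|f_v(\cdot+y)-f_v\|_1\le C|y|,\qquad\|f_v*\phi_b-f_v\|_1\le Cb.$$
Let $\Gamma^*=\sup_L\Gamma(h_L)$ and $A'\ge A$. Degrading only the coordinates with $\theta_t>A'$ changes the law of $X_i$ in total variation by at most
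$$C\sum_{\theta_t>A'}\theta_t^{-1/2}\le C(A')^{-1/4}\Gamma^*.$$
Choose $A'$ so that this is at most $\eta/2$.

At most $p_0=(A')^{1/4}\Gamma^*$ coordinates of $T_A$ remain, and their $b_t$ lie in a fixed compact subset of $(0,\infty)$. Choose $D$ so large that $\sup_vP(|V_v|>D)\le\min\{1/2,\eta/(2p_0)\}$. With probability at least $1-\eta/2$, all the remaining coordinates of $X_i$ lie in $[-D,D]$. On this interval,
$$f_v*\phi_{b_t}\ge\tfrac12\phi_{b_t}(2D)\ge c,$$
and so $f_v\le C\,f_v*\phi_{b_t}$. Multiplying at most $p_0$ such inequalities proves the lemma. ∎

**4.3. Proof of Theorem 2.2.** Fix $\eta\in(0,1)$. We have $\sum_{\theta_t<1/A}\theta_t\le A^{-3/4}\Gamma^*$. By Lemma 3.1 we can therefore choose $A$ such that, for large $L$ and all $u$ and $i$,
$$E_u|m_{T_\infty}(X_i)-m_{T_A}(X_i)|\le\eta.$$
Next choose $\delta\in(0,\eta]$ with $C(A,\eta)\sqrt{2\delta}\le\eta$. Finally choose a local rule $F$ with $e(F)\le\eta\delta$.

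Apply Lemma 4.2 to $\varphi=|m_{T_A}-F|$ and use the Cauchy–Schwarz inequality. For large $L$ this gives
$$\frac1n\sum_{i\in I_L}E_U|m_{T_\infty}(X_i)-F(X_i)|\le2\eta+C(A,\eta)\sqrt{D_{I_L}}.$$
By Proposition 4.1, the upper limit is at most $3\eta$ outside an event of probability at most $2\cdot3^d\eta$. By (3.3), (3.6), and the Borel–Cantelli lemma, almost surely outside that event,
$$\limsup_L\frac1n\sum_{i\in I_L}|\hat U_L(i)-F(X_i)|\le3\eta.$$

The field $|F(X_i)-r(i)|$ is bounded and stationary. By the pointwise ergodic theorem for cubes [10], its average over $I_L$ converges almost surely to a variable of mean $e(F)\le\eta^2$. This limit exceeds $\eta$ with probability at most $\eta$. Thus
$$P\Big(\limsup_L\frac1n\sum_{i\in I_L}|\hat U_L(i)-r(i)|>4\eta\Big)\le(2\cdot3^d+1)\eta.$$
Let $\eta\to0$. Since $\hat U_L$, $r$, and $U$ take values in $[0,1]$, we obtain (2.1), and then (2.2) by bounded convergence. ∎

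## 5. Where the filter fails.

**5.1. A filtering parameter that is too small.**

*Proof of Theorem 2.4.* Let $j\ne i$. We have
$$K_W(X_i,X_j)\le\prod_{t\in T_1}e^{-\theta_t(V(i+t)-V(j+t))^2}.$$
Order the factors by increasing $t\cdot(j-i)$. The variable $V(j+t)$ occurs in no earlier factor, because $j+t=i+t'$ forces $t'\cdot(j-i)>t\cdot(j-i)$. Given $u$, integrate these variables one at a time, starting from the last. Each integration contributes at most $\|f\|_\infty(\pi/\theta_t)^{1/2}$. By (3.1), which needs only $h\to0$,
$$E_uK_W(X_i,X_j)\le C^p\theta_0^{1/2}e^{-\Lambda}=e^{-(1-o(1))\Lambda}.$$
The denominator of the filter is at least $K_W(X_i,X_i)=1$. Hölder's inequality gives, for every $q>1$,
$$\gamma\,E|NL_W(V)(i)-V(i)|\le C_q\,\gamma\,n\,e^{-(1-1/q)(1-o(1))\Lambda}.$$
Since $\gamma=e^{o(\Lambda)}$ and $\liminf\Lambda/\log n>1$, this tends to zero when $q$ is large. ∎

**5.2. Lattice points on spheres.**

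LEMMA 5.1. *Under the assumptions of Theorem 2.5, along a subsequence of $L$ there is an integer $\nu\in[\rho,\rho+4]$ with the following properties. The set $\mathcal S=\{t\in\mathbb Z^d:|t|^2=\nu\}$ has cardinality $s$ with $s/\log\rho\to\infty$. The largest number of its points on an affine hyperplane is $o(s)$.*

*Proof.* For $d=2$, take $\nu=\rho=65^k$. Jacobi's two-square formula gives $s=4(k+1)^2$, and a line meets a circle in at most two points.

For $d=3$, take $\nu\equiv1\pmod4$. By Gauss's class number formula for sums of three squares and Siegel's theorem [18], such an integer has at least $c_\eta\nu^{1/2-\eta}$ representations, for every $\eta>0$. In particular $s\ge c\nu^{2/5}$.

For plane sections we use an argument going back to Jarník [8]. A section with more than one point is a circle of radius $R'\le\sqrt\nu$. Three lattice points on it span a triangle of area at least $1/2$. This area is the product of the sides divided by $4R'$, so the three points cannot lie on an arc of length $(R')^{1/3}$. The section therefore contains $O(\nu^{1/3})=o(s)$ lattice points. ∎

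**5.3. Rare patches that attract all the weight.** In the rest of this section the noise is Gaussian, and limits are taken along the subsequence of Lemma 5.1. Write $e_L(\mu)$ for the mean square error on the left-hand side of (2.2) when $U$ has law $\mu$.

Let $u_0:\mathbb Z^d\to(0,1)$ be $\ell\mathbb Z^d$-periodic. Let $\eta\in(0,1/4]$ satisfy $\eta\le u_0\le1-\eta$, and let $\xi(i)$ be independent fair signs. Set $\bar u(i)=1$ if $u_0(i)\le1/2$, and $\bar u(i)=0$ otherwise. Choose an integer $M\in[\rho^2,\rho^2+\ell]$ with $M\equiv1\pmod\ell$, and define
$$\tilde U(i)=\begin{cases}\bar u(i),&i\in M\mathbb Z^d,\\ u_0(i),&i\in M\mathbb Z^d+\mathcal S,\\ u_0(i)+\eta\,\xi(i)&\text{otherwise.}\end{cases}$$
We call the points of $M\mathbb Z^d$ *hubs*. A hub has an atypical grey level, and the fine texture is erased on a sphere around it.

Let $\mu_L$ be the law of $U=\tilde U(\cdot+J)$, where $J$ is uniform on $I_{\ell M}$ and independent of the signs. This law is stationary. By the Chinese remainder theorem, the translate of $u_0$ and the position of the hub lattice are independent and uniform. The modified pixels have vanishing density, so $\mu_L$ converges weakly to the law of a uniformly translated copy of $u_0+\eta\xi$.

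PROPOSITION 5.2. *If $\eta$ is small enough in terms of $u_0$, $a$, and $\sigma$, then*
$$\liminf e_L(\mu_L)\ge(1/2-\eta)^2.$$

*Proof. Step 1: reduction to a Bayes formula.* Let $T=\{t\in W:|t|_\infty\le\rho\}$. Since $\rho=o(\log n)$, we have $T\subset T_\infty$ for large $L$. Also $\sum_{|t|_\infty>\rho}\theta_t\to0$. By (3.6) and Lemma 3.1, both uniform in the clean image, we may replace $\hat U_L(i)$ by $m_T(X_i)$.

For Gaussian noise, $k_t(y,v)$ is a constant multiple of $e^{-\kappa_t(y-v)^2/2}$, where $\kappa_t=1/(\sigma^2+b_t^2)$. So $m_T(x)$ is the average of the values $U(j)$ with weights $w(x,U(j+\cdot))$, where
$$w(x,v)=\exp\Big(-\frac12\sum_{t\in T}\kappa_t(x_t-v_t)^2\Big).$$
With $p=|T_1|$, the bound $\kappa_t\le\min(\sigma^{-2},2\theta_t)$ and (3.1) give $\sum_t\kappa_t=O(p)$. Define
$$m^*(x)=\frac{\int v_0\,w(x,v)\,d\mu_L(v)}{\int w(x,v)\,d\mu_L(v)}.$$

Condition on $J$ and on the signs and noise within distance $\rho$ of $i$. This fixes $x=X_i$ on $T$. For $|j-i|_\infty>2\rho$, the conditional mean of $w(x,U(j+\cdot))$ agrees with an $\ell M\mathbb Z^d$-periodic function of $j$. The average of that function over a period is the denominator of $m^*(x)$. These terms are bounded by 1, and two of them are independent when their indices are more than $2\rho$ apart. The remaining terms number $O(\rho^d)$, and incomplete periods make up a fraction $O(M/L)$ of $I_L$.

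By Chebyshev's inequality, the average of the weights over $I_L$ is therefore within $O(L^{-1/2})$ of the denominator of $m^*(x)$, with probability $1-o(1)$. The same argument applies to the numerator. The denominator is at least $\exp(-\sum_t\kappa_t(x_t^2+1))$, which exceeds $p^{-p}=n^{-o(1)}$ with probability $1-o(1)$. Hence $m_T(X_i)-m^*(X_i)\to0$ in probability, uniformly in $i$. By stationarity it remains to study $m^*(X_0)-U(0)$.

*Step 2: classes of patches.* With probability $1-o(1)$, no modified pixel of $U$ lies in $\{|t|_\infty\le\rho\}$. Condition on a value of $J$ for which this holds, and rename the corresponding translate $u_0$. Then $|U(0)-u_0(0)|=\eta$, and on $T$ the patch $x=X_0$ is given by
$$x_t=u_0(t)+\zeta_t.$$
The $\zeta_t$ are independent, each being the sum of $\pm\eta$ and an independent $N(0,\sigma^2)$ variable. With probability $1-o(1)$ we have $\max_T|\zeta_t|\le\log\rho$. In that case, changing one coordinate of $v$ within $[0,1]$ changes $\log w(x,v)$ by $O(\log\rho)$.

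Decompose $\mu_L$ into classes $(u_1,\tau)$. Here $u_1$ runs over the distinct translates of $u_0$, and the lattice point $\tau\in(-M/2,M/2]^d$ is the position of a hub. For large $L$, no other hub affects $T$. The classes have equal probabilities, and their number is $\rho^{O(1)}$. Let $\bar w(u_1,\tau)$ be the mean of $w(x,\cdot)$ in a class.

In the class $(u_0,0)$, the value $v_0=\bar u(0)$ is at distance at least $1/2-\eta$ from $U(0)$. It suffices to prove that, with probability $1-o(1)$,
$$\sum_{(u_1,\tau)\ne(u_0,0)}\bar w(u_1,\tau)\le o(1)\,\bar w(u_0,0). \tag{5.1}$$

*Step 3: the other translates.* In any class $(u_1,\tau)$, the patch $v$ differs from $u_1$ by at most $\eta$ at every point of $T$ except $\tau$. Therefore, with probability $1-o(1)$, simultaneously for all classes,
$$|\log w(x,v)-\log w(x,u_1)|\le\eta\sum_{t\in T}\kappa_t(|\zeta_t|+2)+O(\log\rho)\le C\eta p,$$
where $C$ does not depend on $\eta$.

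For $u_1\ne u_0$, put $z=u_0-u_1$. Then
$$\log w(x,u_0)-\log w(x,u_1)=\frac12\sum_{t\in T}\kappa_t\big(z(t)^2+2\zeta_tz(t)\big).$$
The function $z$ is periodic and nonzero, and $\kappa_t\ge(\sigma^2+1/2)^{-1}$ on $T_1$. So this sum has mean at least $cp$, with $c$ independent of $\eta$, and variance $O(p)$. For small $\eta$, with probability $1-o(1)$, every class with $u_1\ne u_0$ satisfies
$$\bar w(u_1,\tau)\le e^{-cp/2}\,\bar w(u_0,0).$$
These classes are negligible in (5.1).

*Step 4: the other hub positions.* At a textured pixel, averaging over the sign gives the factor $e^{-\kappa_t(\zeta_t^2+\eta^2)/2}\cosh(\kappa_t\eta\zeta_t)$. At an erased pixel the factor is $e^{-\kappa_t\zeta_t^2/2}$. Thus, up to a term that does not depend on $\tau$,
$$\log\bar w(u_0,\tau)=\sum_{t\in(\tau+\mathcal S)\cap T}\Phi(\kappa_t,\zeta_t)+O(\log\rho),\qquad\Phi(\kappa,y)=\frac{\kappa\eta^2}2-\log\cosh(\kappa\eta y). \tag{5.2}$$

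The function $\bar\Phi(\kappa)=E\Phi(\kappa,\zeta_t)$ is continuous on $[0,\sigma^{-2}]$, and $\bar\Phi(0)=0$. The function $e^{\Phi(\sigma^{-2},\cdot)}$ is the ratio of $\phi_\sigma$ to the density of $\zeta_t$, so Jensen's inequality gives $\bar\Phi(\sigma^{-2})\le0$.

For $t\in\mathcal S$, on the other hand, $1/2\le b_t^2\le e^{2/a^2}/2$. Since $\log\cosh y\le y^2/2$ and $\eta\le1/4$,
$$\bar\Phi(\kappa_t)\ge\frac{\kappa_t\eta^2}2\big(1-\kappa_t(\sigma^2+\eta^2)\big)\ge c_0>0,$$
with $c_0$ independent of $L$. As $\mathcal S\subset T$, the sum in (5.2) has mean at least $c_0s$ when $\tau=0$.

By continuity at the two endpoints, there is a fixed integer $D$ such that $\bar\Phi(\kappa_t)\le c_0/4$ whenever $\big||t|^2-\nu\big|>D$. Let $\tau\ne0$ and $t\in\mathcal S$. The number $|\tau+t|^2-\nu=2\tau\cdot t+|\tau|^2$ is an integer. It lies in $[-D,D]$ only if $t$ belongs to one of $2D+1$ hyperplanes. By Lemma 5.1, the sum in (5.2) has mean at most $c_0s/4+o(s)$, uniformly in $\tau\ne0$.

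Each summand is a uniformly Lipschitz function of a sub-Gaussian variable, and the summands are independent. Each sum therefore deviates from its mean by more than $c_0s/8$ with probability at most $2e^{-cs}$. Since $s/\log\rho\to\infty$, a union bound shows that, with probability $1-o(1)$,
$$\bar w(u_0,\tau)\le e^{-c_0s/3}\,\bar w(u_0,0)\qquad\text{for all }\tau\ne0.$$
Summing over the $\rho^{O(1)}$ positions proves (5.1). ∎

**5.4. Proof of Theorem 2.5.** The uniform laws on the orbits of periodic images with values in $(0,1)$ are dense in $\mathcal M$. Indeed, to approximate a law, one tiles a large cube with independent samples of a large block, moves the values slightly into $(0,1)$, and extends periodically. These laws are ergodic. The ergodic laws are the extreme points of $\mathcal M$, so they form a $G_\delta$ set, which is therefore dense.

The optimal error
$$e_*(\mu)=E(U(0)-r(0))^2=\inf_FE(U(0)-F(X_0))^2,$$
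where $F$ ranges over local rules, is an infimum of continuous functions of $\mu$. Hence each set $\{e_*<1/k\}$ is open. For a periodic law, $U(0)$ is recovered by averaging $V$ over the nonzero points of the period lattice, so $e_*=0$. Thus $\{e_*=0\}$ is a dense $G_\delta$ set.

For almost every noise realization, $\hat U_L(i)$ is a continuous function of $u$ in the product topology, by dominated convergence in the series defining $K_W$. It is also bounded. So $e_L$ is continuous on $\mathcal M$, and the sets
$$O_k=\bigcup_{L\ge k}\{\mu:e_L(\mu)>1/4-1/k\}$$
are open.

They are also dense. Any nonempty open set contains the law of a periodic image $u_0$ as above. For small $\eta$ and then large $L$, it contains $\mu_L$, which belongs to $O_k$ by Proposition 5.2. Baire's theorem, applied to the ergodic laws, to $\{e_*=0\}$, and to the sets $O_k$, completes the proof. ∎

## 6. Discussion and comparison.

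**6.1. The role of the dimension.** By (3.4), NL-means behaves like a Bayes rule that overestimates the noise variance at offset $t$ by $b_t^2$. Well inside the sphere $|t|^2=\rho$, this error is negligible. Well outside, the pixel is ignored. Near the sphere, the pixel is used with a wrong likelihood, which favors patches with too little texture.

When the number of such pixels stays bounded, as (B2) requires, they cannot give much weight to a rare patch. When there are many of them, as in section 5, their product can. A shell $\rho\le|t|^2<\rho+1$ contains on average a number of lattice points of order $\rho^{d/2-1}$. Dimension two is thus the last in which a Gaussian window keeps this average bounded. A fixed finite window, as in Theorem 5.5 of [3], shows no such effect, since all its weights tend to infinity together.

**6.2. A window for movies.** For $d\ge3$, replace $G_a(t)$ by $c_ae^{-|t|^d/(2a^2)}$, and define $\Lambda$ and $\Gamma$ by their expressions in terms of $\theta_t$. Sections 3 and 4 use the shape of the window only through (3.1), (3.2), and the fact that each $\theta_t$ tends to infinity. These properties still hold, now with $p\asymp\rho$ and $\Lambda\asymp\rho^2$. So Theorem 2.2 remains valid.

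The set $\{|t|^d\le P\}$ contains $O(P)$ lattice points. The proof of Proposition 2.3 therefore supplies sequences satisfying (B1) and (B2). With this window, the whole-image theorem applies in every dimension $d\ge3$.

## Appendix.

We use the notation of section 3.1.

LEMMA A.1. *Let $\zeta_j$ be local at $j$, for $j$ in a subset of $Q$. Suppose that $E_u|\zeta_j|^q\le C_qB^q\alpha_j$ for all $q\ge2$, where $\sum_j\alpha_j\le S$ and $S\ge1$. Then, for all $\eta>0$ and $q'>0$,*
$$P_u\Big(\Big|\sum_j(\zeta_j-E_u\zeta_j)\Big|>n^\eta B\sqrt S\Big)\le Cn^{-q'},$$
*where $C$ depends only on $d$, $\eta$, $q'$, and the constants $C_q$.*

*Proof.* Rosenthal's inequality [16] states that independent centered variables $y_j$ satisfy, for $q\ge2$,
$$E\Big|\sum_j y_j\Big|^q\le c_q\Big[\Big(\sum_j Ey_j^2\Big)^{q/2}+\sum_j E|y_j|^q\Big].$$
Split the indices into their $(2R+1)^d$ classes modulo $2R+1$. Within a class the $\zeta_j$ are independent. The centered sum over a class therefore has $L^q$ norm at most $C_q'B\sqrt S$, and the whole centered sum has $L^q$ norm at most $C_q'(2R+1)^dB\sqrt S$. Since $R=\lceil\log n\rceil$, Markov's inequality with $q$ large gives the result. ∎
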